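# Nearly Optimal Global Rates for Damped Structured Secant Methods on Convex Minimax and Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured secant method for minimizing $h(R(x))+\psi(x)$ uses $h$, $\psi$ and the Jacobian of $R$ exactly, and approximates only the curvature of $R$. We prove accelerated global rates for such a method on convex problems with bounded level sets in which $R$ has Lipschitz second derivatives. Neither the dimension nor a bound on the Jacobian enters the estimates. The method has no momentum. It uses a line search, two-sided damping, a sufficiently large initial matrix, and any updates from the convex class that stay bounded away from DFP.

Consider the maximum of $m$ convex functions over a convex set of diameter $D$, with Hessians bounded by $L$ and Lipschitz with constant $M$. With a decreasing exponential smoothing of the maximum, the error after $k$ Jacobian evaluations is
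$$O\big((LD^2\log 2m+MD^3)\,k^{-2}\log k\big).$$
The exponent 2 cannot be raised. The same rate holds for the objective error and the infeasibility in convex programs that have a Lagrange multiplier. When $h$ is fixed and smooth and the approximated part of the Hessian is positive definite at the solution, the BFGS version is also q-superlinearly convergent. Without damping, no such global estimate holds for any fixed member of the convex class other than BFGS.

**Key words.** structured secant method, convex class, bounded deterioration, iteration complexity, minimax, constrained optimization.

## 1. Introduction.

Martinez [1988] proved that every structured secant method from the convex class is locally and q-superlinearly convergent, and applied this to least squares and to constrained optimization. Unstructured methods have the same property, so a theorem of this kind does not measure what is gained from the structure. One would like the work to be governed only by the part of the Hessian that has to be learned, however large the known part is. We prove this for convex problems, globally and at a rate that is optimal up to logarithms.

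We start from an observation in that report. For BFGS, and for no other member of the class, the deterioration bound obtained there is purely additive. The reason is that the term of the update containing the new curvature does not contain the old matrix. We show that damping gives an inequality of this type for the whole class except DFP.

Away from a solution the multipliers change, and there is no fixed Hessian against which deterioration can be measured. We therefore apply the inequality to one vector, the error $x-x_*$. The main step is to show that the curvature added along this vector, which comes from the multipliers at the new point, is paid for by the curvature removed, which comes from the multipliers of the subproblem.

### 1.1. The Structured Secant Method.

The problem is
$$\underset{x}{\text{minimize}}\ \ F(x)=h(R(x))+\psi(x), \tag{1.1}$$
where $R:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. The functions $h$ and $\psi$ are known, and $\psi$ may contain the indicator function of a convex set. If $h$ is twice differentiable, the Hessian of $h\circ R$ is $C+S$, where
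$$C=J^T\nabla^2h(R)\,J,\qquad S=\sum_i\lambda_i\nabla^2R_i,\qquad \lambda=\nabla h(R).$$
Only $S$ is approximated, by a matrix $A$.

To include nonsmooth $h$, we let iteration $k$ work with a differentiable function $h_k\ge h$, and we put $F_k=h_k\circ R+\psi$. For smooth $h$ one can take $h_k=h$.

#### 1.1.1. The Damped Convex Class.

Let $A$ be symmetric positive definite, $s\ne0$ and $y^Ts\ge0$. Put
$$\tau=\frac{y^Ts}{s^TAs},\qquad
\eta=\begin{cases}3/(4-4\tau),&\tau<1/4,\\ 1,&1/4\le\tau\le16,\\ 15/(\tau-1),&\tau>16,\end{cases}
\qquad \bar y=\eta y+(1-\eta)As. \tag{1.2}$$
Then $\bar\tau=\bar y^Ts/s^TAs=\eta\tau+1-\eta$ is the point of $[1/4,16]$ nearest to $\tau$. Damping from below is due to Powell [1978], and damping from both sides to Al-Baali [2014].

For $\phi\in[0,1]$ the update is
$$A_+=A-\frac{Ass^TA}{s^TAs}+\frac{\bar y\bar y^T}{\bar y^Ts}
+\phi\,(s^TAs)\Big(\frac{\bar y}{\bar y^Ts}-\frac{As}{s^TAs}\Big)\Big(\frac{\bar y}{\bar y^Ts}-\frac{As}{s^TAs}\Big)^T. \tag{1.3}$$
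The choice $\phi=0$ is BFGS and $\phi=1$ is DFP. Since $\bar y^Ts>0$, the matrix $A_+$ is positive definite.

#### 1.1.2. The Iteration.

We write $x,A$ for $x_k,A_k$ and $x_+,A_+$ for $x_{k+1},A_{k+1}$.

*Step 1.* Let
$$\ell(d)=h_k(R(x)+J(x)d)+\psi(x+d).$$
Compute the minimizer $d$ of $\ell(d)+\frac12d^TAd$ and put $\pi=\ell(0)-\ell(d)$. If $d=0$, keep $x$ and $A$, put $\eta=\bar\tau=1$, and end the iteration.

*Step 2.* If $F_k(x)-F_k(x+d)\ge\pi/4$, take $\alpha=1$. Otherwise take any $\alpha\in(0,1)$ that satisfies the Goldstein conditions
$$\tfrac14\alpha\pi\le F_k(x)-F_k(x+\alpha d)\le\tfrac34\alpha\pi. \tag{1.4}$$
Put $s=\alpha d$ and $x_+=x+s$.

*Step 3.* Put
$$\lambda_+=\nabla h_k(R(x_+)),\qquad y=[J(x_+)-J(x)]^T\lambda_+, \tag{1.5}$$
and compute $A_+$ from (1.2) and (1.3) with $\phi=\phi_k$.

The subproblem is the composite model of Fletcher [1982]. The vector (1.5) is the structured secant vector $y^\#$ of Bartholomew-Biggs [1977] and Dennis, Gay and Welsch [1981]. For constrained problems it is the usual difference of Lagrangian gradients. Unlike Martinez, we do not put $C$ into the scale of the update, because convexity lets us keep $A$ itself positive definite.

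Each iteration needs one new Jacobian. We count iterations, assume that the subproblems are solved exactly, and do not count the values of $R$ used in the line search.

### 1.2. Standard Assumptions.

Norms are Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order.

**A1:** Each $R_i$ is convex and twice continuously differentiable on $\mathbb R^n$, and $\psi$ is proper, closed and convex. The functions $h$ and $h_k$ are finite, convex and nondecreasing in each argument. Each $h_k$ is continuously differentiable, and $h_0\ge h_1\ge\dots\ge h$.

**A2:** The value $\psi(x_0)$ is finite, and (1.1) has a solution $x_*$ with value $F_*$. The set $\Omega=\{x:F(x)\le F_0(x_0)\}$ lies within distance $D$ of $x_*$.

**A3:** There are $L>0$ and $M\ge0$ with the following property. For every $\lambda=\nabla h_k(R(z))$ with $k\ge0$ and $z\in\Omega$, the Hessian of $\lambda^TR$ has norm at most $L$ and is $M$-Lipschitz on $\mathcal N=\{x:\|x-x_*\|\le2D\}$.

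**A4:** For some $\gamma\in(0,1]$ we have $0\le\phi_k\le1-\gamma$ for all $k$, and $A_0=\beta I$ with $\beta\ge8L/\gamma$.

The linearization error
$$w_x(v)=R(x+v)-R(x)-J(x)v$$
has components that are nonnegative and convex in $v$. Put
$$\kappa=2^{-20}\gamma^2,\qquad\theta_k=1+\kappa k. \tag{1.6}$$
Our numerical constants are very conservative, and we have not tried to improve them.

Two quantities describe the functions $h_k$:
$$\epsilon_k=F_k(x_*)-F_*,\qquad
\delta_k=\sup\big\{h_k(r-w)-h_k(r)+\tfrac12\nabla h_k(r)^Tw\big\}. \tag{1.7}$$
The supremum is over $r\in R(\Omega)$ and $w=w_x(v)$ with $x\in\Omega$ and $\|v\|\le D/\theta_k$. Both quantities are finite and nonnegative. The first is the smoothing error. The second vanishes if lowering the argument of $h_k$ by at most $w$ never reduces a multiplier by more than half.

### 1.3. Global Convergence for Secant Methods.

The local theory of structured methods was developed by Dennis and Walker [1981], Martinez [1988], and Dennis, Martinez and Tapia [1989]. Tapia [1988] used structure to avoid the poor behavior of secant methods on augmented Lagrangians with large penalty constants.

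For unstructured convex minimization, Powell [1976] proved global convergence of BFGS. Byrd, Nocedal and Yuan [1987] extended this to the convex class without DFP. Our use of the determinant goes back to these papers. Explicit global rates under strong convexity were given by Rodomanov [2024] and by Jin, Jiang and Mokhtari [2024]. Ding, Jin, Yang and Zhou [2026] obtained sublinear rates without strong convexity.

The closest accelerated result we know for a classical update is reported by Tyurin, Pham, Khrulkov and Oseledets [2026, Table 17]. It is a rate of order $k^{-2}$ for BFGS on unconstrained problems in which a smooth convex function is composed with a linear map, under a growth condition.

For the sum of a smooth and a nonsmooth convex function, Scheinberg and Tang [2016] proved a rate $k^{-1}$, assuming uniform bounds on the matrices. Rates of order $k^{-2}$ have been obtained by placing Hessian approximations inside an explicit acceleration scheme; see Ghanbari and Scheinberg [2018], Kamzolov, Ziu, Agafonov and Takáč [2023], and Jiang and Mokhtari [2023]. Jin and Yu [2027] give global rates for BFGS with linear equality constraints, and name convex inequality constraints as a direction for further work.

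We know of no earlier accelerated rate for a secant method without momentum on minimax problems or with nonlinear constraints. The momentum method of Nesterov [2004, Section 2.3] attains $k^{-2}$ for minimax problems without logarithms or Lipschitz Hessians, and we do not improve its bound. Our result is that the secant update by itself comes within logarithms of that rate. The potential function in Section 3 is modeled on those used for momentum methods, as in Beck and Teboulle [2009].

### 1.4. Material to Follow.

Section 2 proves a bounded deterioration inequality along the error vector. Section 3 derives the global estimate, proves superlinear convergence of the BFGS version, and shows that the other updates need damping. Section 4 treats convex least squares, minimax problems and convex programs. We prove no convergence result for DFP, for nonconvex problems, or for subproblems in which a nonsmooth $h$ is left unsmoothed.

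## 2. Bounded Deterioration.

Throughout this section A1–A4 hold. For iteration $k$ we write
$$e=x-x_*,\qquad e_+=x_+-x_*,\qquad b=d^TAd,$$
$$G=F_k(x)-F_*\ge0,\qquad \Delta=F_k(x)-F_k(x_+).$$
With $\hat r=R(x)+J(x)d$, the multiplier of the subproblem is $\lambda=\nabla h_k(\hat r)\ge0$. We also put
$$\omega=\lambda^Tw_x(-e)\ge0,\qquad H(r)=h_k(r)-h_k(\hat r)-\lambda^T(r-\hat r)\ge0 .$$

### 2.1. Important Bounds.

**PROPOSITION 2.1.** *If $d=0$, then $G\le\epsilon_k$. If $d\ne0$, then Step 2 can be carried out, and*
$$0<b\le\pi,\qquad\alpha\pi\le4\Delta,\qquad\eta\pi\le256\Delta,\qquad\eta\,y^Ts\le64\Delta, \tag{2.1}$$
$$H(R(x_+))\le\pi, \tag{2.2}$$
$$-d^TAe_+\ge G+\omega-\pi-\epsilon_k. \tag{2.3}$$

*Proof.* Optimality in Step 1 gives $-Ad-J(x)^T\lambda\in\partial\psi(x+d)$. We add the corresponding subgradient inequality to the identity
$$h_k(R(z))=h_k(\hat r)+H(R(z))+\lambda^Tw_x(z-x)+\lambda^TJ(x)(z-x-d).$$
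The result is that, for every $z$,
$$F_k(z)\ge\ell(d)+H(R(z))+\lambda^Tw_x(z-x)+d^TA(x+d-z). \tag{2.4}$$
Recall that $\ell(d)=F_k(x)-\pi$. If $d=0$, the choice $z=x_*$ gives $G\le\epsilon_k$. From now on let $d\neq0$. The choice $z=x$ gives $b\le\pi$.

The quotient $[F_k(x)-F_k(x+\alpha d)]/\alpha$ is continuous on $(0,1]$. Its limit at zero is at least $\pi$, because
$$F_k(x+\alpha d)=\ell(\alpha d)+O(\alpha^2),\qquad \ell(\alpha d)\le F_k(x)-\alpha\pi .$$
Hence (1.4) has a solution whenever the unit step is rejected. In both cases of Step 2 we have $\alpha\pi\le4\Delta$.

Since $\eta\tau\le\bar\tau\le16$, we have $\eta\,y^Ts\le16\alpha^2b\le64\Delta$.

If $\alpha<1$, then (1.4) and the convexity of $\ell$, $h_k$ and $\lambda_+^TR$ give
$$\tfrac14\alpha\pi\le F_k(x_+)-\ell(s)\le\lambda_+^Tw_x(s)\le y^Ts .$$
Thus $\tau\ge1/(4\alpha)$, and so $\eta\le64\alpha$. This inequality is trivial for $\alpha=1$. It follows that $\eta\pi\le256\Delta$.

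Finally, (2.2) follows from (2.4) with $z=x_+$, since $F_k(x_+)\le F_k(x)$. Inequality (2.3) follows from (2.4) with $z=x_*$, since $d^TA(e+d)\ge d^TAe_+$. ∎

The values $F_k(x_k)$ are therefore nonincreasing, and all iterates lie in $\Omega$. By A3, $y=\bar Ss$, where $\bar S$ is the average Hessian of $\lambda_+^TR$ on the step and $0\preceq\bar S\preceq LI$. Hence
$$\|y\|^2\le L\,y^Ts. \tag{2.5}$$
In particular $y=0$ when $y^Ts=0$. In that case quotients with denominator $y^Ts$ are read as zero.

### 2.2. Basic Lemma.

The next inequality extends the additive property of BFGS to the damped class. Apart from the factor $\eta\le1$, its last term does not involve $A$.

**LEMMA 2.2.** *The update (1.2)–(1.3) with $0\le\phi\le1-\gamma$ satisfies*
$$A_+\preceq A-\frac{\gamma\eta}{2}\,\frac{Ass^TA}{s^TAs}+\frac{8\eta}{\gamma}\,\frac{yy^T}{y^Ts}. \tag{2.6}$$

*Proof.* Fix a vector $z$ and put
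$$p=\frac{s^TAz}{s^TAs},\qquad q=\frac{y^Tz}{y^Ts},\qquad t=\frac{\eta\tau}{\bar\tau}.$$
Then $0\le t\le\min\{1,4\tau\}$ and $\bar\tau(1-t)=1-\eta$. Also $\bar y^Tz/\bar y^Ts=tq+(1-t)p$. From (1.3),
$$\begin{aligned}
\frac{z^T(A_+-A)z}{s^TAs}&=\bar\tau\,[tq+(1-t)p]^2-p^2+\phi t^2(q-p)^2\\
&=\eta\tau q^2-\eta p^2+t(\phi t-1+\eta)(q-p)^2\\
&\le\eta\,[\tau q^2-p^2+\phi t(q-p)^2].
\end{aligned}$$
The last line uses $\phi t-1+\eta\le\phi-1+\eta\le\phi\eta$.

Now use $(q-p)^2\le(1+\gamma/2)p^2+(1+2/\gamma)q^2$. Inside the brackets, the coefficient of $p^2$ becomes at most
$$-1+(1-\gamma)(1+\gamma/2)\le-\gamma/2 ,$$
and the coefficient of $q^2$ becomes at most
$$\tau\,[1+4(1-\gamma)(1+2/\gamma)]\le8\tau/\gamma .$$
Multiplication by $s^TAs$ gives (2.6). ∎

Iterations with small $\eta$ contribute little to the rate. The determinant limits their number, independently of $n$.

**LEMMA 2.3.** *For every $k$, at least $k/2$ of the numbers $\eta_0,\dots,\eta_{k-1}$ are at least $3/4$.*

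*Proof.* By (2.5), (2.6) and A4, we have $A_k\preceq\beta(I+YY^T)$, where $Y$ has $k$ columns, each of norm at most one. Hadamard's inequality gives
$$\frac{\det A_k}{\det A_0}\le\det(I+Y^TY)\le2^k .$$

The BFGS update multiplies the determinant by $\bar\tau$, and the last term of (1.3) is positive semidefinite. Hence $\det A_k/\det A_0\ge\bar\tau_0\cdots\bar\tau_{k-1}$.

Suppose that $j$ of the first $k$ iterations have $\tau>16$. Then $16^j4^{-(k-j)}\le2^k$, so $j\le k/2$. All other iterations have $\eta\ge3/4$. ∎

### 2.3. The Curvature Added Along the Error.

We first bound the last term of (2.6) by a linearization error. The step $s$ need not be short.

**LEMMA 2.4.** *If $d\ne0$ and $\|v\|\le D$, then*
$$\frac{(y^Tv)^2}{y^Ts}\le4\Big[y^Ts+\lambda_+^Tw_x(v)+\tfrac13M\|v\|^3\Big]. \tag{2.7}$$

*Proof.* We may assume $y^Ts>0$. Let $u=\lambda_+^TR$, so that $y=\nabla u(x_+)-\nabla u(x)$, and let $Q=\lambda_+^Tw_x(v)+\frac13M\|v\|^3$.

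For $|t|\le1$ the point $x+tv$ lies in $\mathcal N$. Two applications of Taylor's formula give
$$\lambda_+^Tw_x(tv)\le t^2\big[\tfrac12v^T\nabla^2u(x)v+\tfrac16M\|v\|^3\big]\le t^2Q .$$
By convexity,
$$u(x+tv)\ge u(x_+)+\nabla u(x_+)^T(tv-s),\qquad u(x_+)\ge u(x)+\nabla u(x)^Ts .$$
Together these give $\lambda_+^Tw_x(tv)\ge y^T(tv-s)$. Using both signs of $t$, we obtain
$$t\,|y^Tv|\le y^Ts+t^2Q\qquad(0\le t\le1).$$
For $t^2=y^Ts/(y^Ts+Q)$ the right side is at most $2y^Ts$. Squaring gives (2.7). ∎

Inequality (2.7) contains $\lambda_+$, whereas the gain $\omega$ in (2.3) contains $\lambda$. The next lemma passes from one multiplier to the other without any bound on $J$.

**LEMMA 2.5.** *If $d\ne0$, then*
$$\lambda_+^Tw_x(-e/\theta_k)\le2\,(\pi+\delta_k+\omega/\theta_k). \tag{2.8}$$

*Proof.* Put $w=w_x(-e/\theta_k)$ and $r=R(x_+)$. By convexity, $w\le w_x(-e)/\theta_k$ componentwise, so $\lambda^Tw\le\omega/\theta_k$. By (2.2) and (1.7),
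$$0\le H(r-w)=H(r)+h_k(r-w)-h_k(r)+\lambda^Tw\le\pi+\delta_k-\tfrac12\lambda_+^Tw+\omega/\theta_k .\qquad∎$$

### 2.4. Bounded Deterioration Along the Error.

Define
$$U_k=2^{-22}\gamma^3\,(x_k-x_*)^TA_k(x_k-x_*),\qquad
E_k=\theta_k\epsilon_k+\theta_k^2\delta_k+\frac{MD^3}{\theta_k}.$$

**THEOREM 2.6.** *Under A1–A4, every iteration satisfies*
$$U_{k+1}\le U_k+\theta_k^2\Delta_k-32\kappa\,\eta_k\theta_kG_k+E_k. \tag{2.9}$$

*Proof.* We drop the index $k$. If $d=0$, then (2.9) follows from $G\le\epsilon$ and $32\kappa\le1$. Otherwise put $P=-d^TAe_+$. Lemma 2.2 gives
$$e_+^TA_+e_+\le e_+^TAe_+-\frac{\gamma\eta}{2}\frac{P^2}{b}+\frac{8\eta}{\gamma}\frac{(y^Te_+)^2}{y^Ts}.$$
We estimate the three terms in turn.

First, $e^TAe=e_+^TAe_++2\alpha P+\alpha^2b$. By (2.3) we have $P\ge-\pi-\epsilon$, and so
$$e_+^TAe_+\le e^TAe+8\Delta+2\epsilon. \tag{2.10}$$

Second, $P^2/b\ge2TP-T^2b$ for every $T$. Take $T=128\theta/\gamma^2$ and use (2.3) and (2.1). This gives
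$$\frac{\gamma\eta}{2}\frac{P^2}{b}\ge\frac{128\eta\theta}{\gamma}(G+\omega-\epsilon)-\frac{2^{15}\theta}{\gamma}\Delta-\frac{2^{21}\theta^2}{\gamma^3}\Delta. \tag{2.11}$$

Third, put $v=-e/\theta$, so that $e_+=s-\theta v$. Lemmas 2.4 and 2.5 give
$$\frac{(y^Te_+)^2}{y^Ts}\le2y^Ts+2\theta^2\frac{(y^Tv)^2}{y^Ts}
\le10\theta^2y^Ts+16\theta^2(\pi+\delta)+16\theta\omega+\frac{3MD^3}{\theta}.$$
By (2.1) and $\eta\le1$,
$$\frac{8\eta}{\gamma}\frac{(y^Te_+)^2}{y^Ts}\le\frac{128\eta\theta}{\gamma}\,\omega+\frac{(5120+2^{15})\theta^2}{\gamma}\Delta+\frac{128\theta^2\delta}{\gamma}+\frac{24MD^3}{\gamma\theta}. \tag{2.12}$$

The terms in $\omega$ in (2.11) and (2.12) cancel. Since $\gamma\le1\le\theta$ and $8+5120+2^{16}+2^{21}\le2^{22}$, we are left with
$$e_+^TA_+e_+\le e^TAe+\frac{2^{22}\theta^2}{\gamma^3}\Delta-\frac{128\eta\theta}{\gamma}G+\frac{130}{\gamma}E .$$
Multiplication by $2^{-22}\gamma^3$ gives (2.9). ∎

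## 3. Convergence Theory.

### 3.1. The Global Estimate.

**THEOREM 3.1.** *Under A1–A4 the iteration of Section 1.1.2 is well defined, and for every $k\ge0$,*
$$F(x_k)-F_*\le\frac1{\theta_k^2}\Big[F_0(x_0)-F_*+\beta\|x_0-x_*\|^2+\sum_{j<k}\Big(\theta_j\epsilon_j+\theta_j^2\delta_j+\frac{MD^3}{\theta_j}\Big)\Big]. \tag{3.1}$$

*Proof.* The matrices remain positive definite, so each subproblem has a unique solution. Step lengths exist by Proposition 2.1.

Put $a_k=1+32\kappa\sum_{j<k}\eta_j\theta_j$ and $l=\lceil k/2\rceil$. Since $\theta_j$ increases with $j$, Lemma 2.3 gives
$$\sum_{j<k}\eta_j\theta_j\ge\frac34\sum_{j<l}\theta_j=\frac34\,l\Big(1+\frac{\kappa(l-1)}2\Big)\ge\frac3{32}\,k\theta_k .$$
Therefore
$$a_k\ge1+3\kappa k\theta_k\ge1+\kappa k(1+\theta_k)=\theta_k^2 .$$

Since $F_{k+1}\le F_k$, we have $0\le G_{k+1}\le G_k-\Delta_k$. It follows that
$$a_{k+1}G_{k+1}\le a_kG_k-\theta_k^2\Delta_k+32\kappa\eta_k\theta_kG_k .$$
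Adding (2.9) gives
$$U_{k+1}+a_{k+1}G_{k+1}\le U_k+a_kG_k+E_k .$$
Sum these inequalities, and use $U_k\ge0$, $U_0\le\beta\|x_0-x_*\|^2$ and $F(x_k)-F_*\le G_k$. ∎

Below, $K$ denotes constants that depend only on $\gamma$. We will use $\kappa(j+1)\le\theta_j\le j+1$ to evaluate the sum in (3.1).

The simplest case is $m=1$ and $h_k(r)=h(r)=r$, which is a proximal secant method. Here $\epsilon_j=\delta_j=0$, so for $k\ge1$,
$$F(x_k)-F_*\le K\,\frac{F(x_0)-F_*+\beta\|x_0-x_*\|^2+MD^3\log(k+1)}{k^2}.$$

### 3.2. Superlinear Convergence.

For BFGS, the safeguards switch themselves off near a regular solution. The proof uses the trace and determinant function of Byrd and Nocedal [1989], in the form given by Rodomanov [2024]. For damped unstructured methods, see Al-Baali [2014].

**THEOREM 3.2.** *Assume A1–A4, with $h_k=h$ and $\phi_k=0$ for all $k$. Let $\nabla h$ be locally Lipschitz and put $\lambda_*=\nabla h(R(x_*))$. Suppose that $S_*=\nabla^2(\lambda_*^TR)(x_*)$ is positive definite. Then either some $x_k$ equals $x_*$, or $\alpha_k=\eta_k=1$ for all large $k$ and $x_k\to x_*$ q-superlinearly.*

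*Proof.* Optimality gives $-J(x_*)^T\lambda_*\in\partial\psi(x_*)$. Together with the convexity of $h$, this yields
$$F(z)-F_*\ge\lambda_*^Tw_{x_*}(z-x_*)\ge c\|z-x_*\|^2\qquad(z\in\Omega)$$
for some $c>0$. Thus $x_*$ is the only solution, and by Proposition 2.1 we may assume that $d_k\ne0$ for all $k$.

Since $\nabla h$ is locally Lipschitz, $\delta_j=O(\theta_j^{-4})$. Theorem 3.1 then gives $\|e_k\|^2=O(k^{-2}\log k)$. Hence the numbers $\sigma_k=\max\{\|e_k\|,\|e_{k+1}\|\}$ are square summable.

Steps 1–3 are invariant under linear changes of variables, so for the rest of the proof we take $S_*=I$. Then $y_k=s_k+O(\sigma_k\|s_k\|)$. Define
$$\Psi(A)=\operatorname{tr}A-\log\det A,\qquad
\chi(z)=\frac{\|z\|^2}{z^Ts}-\log\frac{z^Ts}{s^Ts}-1\quad(z^Ts>0).$$
The function $\chi$ is convex. If $z=ts+z_\perp$ with $z_\perp^Ts=0$, then
$$\chi(z)=(t-1-\log t)+\frac{\|z_\perp\|^2}{t\|s\|^2}\ge0 .$$
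In particular $\chi(y_k)=O(\sigma_k^2)$. For large $k$,
$$\Psi(A_+)-\Psi(A)=\chi(\bar y)-\chi(As)\le\eta\,[\chi(y)-\chi(As)] .$$
So $\Psi(A_k)$ is bounded, and therefore $A_k$, $A_k^{-1}$, $\tau_k$ and $1/\eta_k$ are bounded. Summation now shows that $\chi(A_ks_k)\to0$, which means that
$$\|(A_k-I)d_k\|=o(\|d_k\|). \tag{3.2}$$
Thus $\tau_k\to1$, and eventually $\eta_k=1$.

The subgradient inequalities for $h$ at $R(x_*)$ and for $\psi$ at $x_*$ give
$$\ell(d)\ge F_*+\lambda_*^T[J(x)-J(x_*)]d .$$
Hence $b\le\pi\le G+O(\|e\|\|d\|)$, and so $d_k\to0$. By (3.2), for large $k$,
$$F(x+d)-\ell(d)\le\nabla h(R(x+d))^Tw_x(d)=\big(\tfrac12+o(1)\big)b\le\tfrac34\pi .$$
The unit step is therefore accepted, and $e_+=e+d$.

Monotonicity of $\partial\psi$ gives
$$e_+^T\big[Ad+J(x)^T\lambda-J(x_*)^T\lambda_*\big]\le0 .$$
We also have
$$[J(x)-J(x_*)]^T\lambda_*=e+O(\|e\|^2),\qquad J(x)e_+=\hat r-R(x_*)+O(\|e\|^2),$$
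$$(\lambda-\lambda_*)^T(\hat r-R(x_*))\ge0,\qquad\|\lambda-\lambda_*\|=O(\|e_+\|+\|e\|^2).$$
Combining these relations with (3.2), we find
$$\|e_+\|^2\le o(\|d\|)\,\|e_+\|+O(\|e\|^2\|e_+\|+\|e\|^4).$$
Since $\|d\|\le\|e\|+\|e_+\|$, it follows that $\|e_+\|=o(\|e\|)$. ∎

### 3.3. The Need for Damping.

For $\phi>0$, Theorem 3.1 fails if we always take $\eta=1$, even on quadratic programs in two variables. In the following examples $L=1$, $M=0$, $D=\sqrt{10}$ and $F(x_0)-F_*\le3$.

**PROPOSITION 3.3.** *Fix $\phi\in(0,1]$, $\beta\ge1$ and an integer $N\ge1$. Let $R(\xi,\zeta)=\frac12\xi^2-\zeta$ and $h_k(r)=h(r)=r$. There is a convex polygon $X\subset[0,1]\times[0,3]$ with the following property. If $\psi$ is the indicator function of $X$, then the undamped method with parameter $\phi$, $x_0=0$ and $A_0=\beta I$ has $F(x_N)-F_*\ge1/2$.*

*Proof.* Choose $q\ge5$ with $(q-1)^2\ge N\phi^{-N}$. For $0\le k<N$, put $n_k=q^{N-k}$ and $\nu_k=(-n_k,1)^T$.

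We define the points $x_k=(\xi_k,\zeta_k)$ and the matrices $A_k$ recursively. Let $s_k=t_k(1,n_k)^T$, where $t_k$ minimizes the model $\nabla R(x_k)^Ts+\frac12s^TA_ks$ on that line. Let $A_{k+1}$ be the undamped update with $y_k=(t_k,0)^T$.

As long as $t_k\ne0$, the secant equation forces
$$A_{k+1}=\operatorname{diag}(1,0)+\beta_{k+1}\nu_k\nu_k^T,$$
where $\beta_k$ denotes the $(2,2)$ entry of $A_k$. By (1.3) and the Cauchy–Schwarz inequality,
$$\beta_{k+1}=\beta_k-(1-\phi)\frac{(A_ks_k)_2^2}{s_k^TA_ks_k}\ge\phi\beta_k .$$
The step lengths are
$$t_0=\frac{n_0}{\beta(1+n_0^2)},\qquad t_k=\frac{n_k-\xi_k}{1+\beta_k(q-1)^2n_k^2}\quad(k\ge1).$$
By induction, $t_k>0$, $n_0t_0\le1$, and $n_kt_k\le1/N$ for $k\ge1$. Thus $0\le\zeta_k\le2$ and $0\le\xi_k\le2/q$ for $k\le N$.

The model gradient $\nabla R(x_k)+A_ks_k$ is a multiple of $\nu_k$. Its second component is $-1/(1+n_0^2)$ for $k=0$, and $-1+\beta_kt_k(n_k-n_{k-1})$ for $k\ge1$. Both are negative. Hence $x_{k+1}$ minimizes the model over the half-plane
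$$\Pi_k=\{z:\nu_k^T(z-x_k)\le0\}.$$

Let $X$ be the intersection of these half-planes with $[0,1]\times[0,3]$. The slopes $n_k$ decrease, so $X$ contains $x_0,\dots,x_N$. Therefore $s_k$ solves the subproblem on $X$. The unit step is accepted because $A_k\succeq\nabla^2R$.

The point $(1,3)$ belongs to $X$, since $n_k(1-\xi_k)\ge q-2\ge3$. Thus $F_*\le-5/2$, while $F(x_N)\ge-2$. ∎

## 4. Applications.

Throughout this section the $R_i$ are convex and twice continuously differentiable, and $0\le\phi_k\le1-\gamma$ with $\gamma>0$.

### 4.1. Nonlinear Least Squares.

Consider the least-squares solution of a system of convex inequalities,
$$F(x)=\tfrac12\|\max(R(x),0)\|^2+\psi(x),$$
where $\psi\ge0$ is proper, closed and convex. We take $h_k=h$. If the residuals are nonnegative, the first term is the ordinary sum of squares, and (1.5) is the secant vector of Dennis, Gay and Welsch [1981].

**THEOREM 4.1.** *Assume A2. Let $\nabla^2R_i$ be bounded by $L_i$ and $M_i$-Lipschitz on $\mathcal N$. Put*
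$$\hat L=\Big(\sum L_i^2\Big)^{1/2}>0,\qquad\hat M=\Big(\sum M_i^2\Big)^{1/2},\qquad r_0=\sqrt{2F(x_0)}>0,$$
*and take $A_0=(8r_0\hat L/\gamma)I$. Then for $k\ge1$,*
$$F(x_k)-F_*\le K\,\frac{(r_0+\hat LD^2)^2+r_0\hat MD^3\log(k+1)}{k^2}.$$

*Proof.* On $\Omega$ the multipliers $\max(R,0)$ have norm at most $r_0$. So A3 holds with $L=r_0\hat L$ and $M=r_0\hat M$. We have $\epsilon_j=0$. Since $\nabla h$ is 1-Lipschitz and $\nabla h(r)^Tw\ge0$,
$$\delta_j\le\sup\tfrac12\|w\|^2\le\frac{\hat L^2D^4}{8\theta_j^4}.$$
Now apply (3.1). ∎

### 4.2. Minimax Problems.

Let $X$ be a nonempty compact convex set of diameter at most $D>0$, and consider
$$\underset{x\in X}{\text{minimize}}\ \ F(x)=\max_{1\le i\le m}R_i(x). \tag{4.1}$$
Here $\psi$ is the indicator function of $X$. We use one of two standard smoothings of the maximum (see Nesterov [2005]):
$$h_k(r)=\mu_k\log\sum_ie^{r_i/\mu_k},\qquad\mu_k=\frac{LD^2}{\theta_k^2}, \tag{4.2}$$
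$$h_k(r)=\max_{\lambda\ge0,\ \sum\lambda_i=1}\Big\{\lambda^Tr+\frac{\mu_k}2(1-\|\lambda\|^2)\Big\},\qquad\mu_k=\frac{\sqrt m\,LD^2}{\theta_k^{3/2}}. \tag{4.3}$$
With (4.3) and polyhedral $X$, the subproblem can be written as a quadratic program. In both cases the known part $C$ of the Hessian can be of order $\|J\|^2/\mu_k$, which tends to infinity.

We begin at any $x_{-1}\in X$ and put $x_0=x_{-1}+d$, where $d$ solves the subproblem at $x_{-1}$ with $h_0$ and $A_0$.

**THEOREM 4.2.** *Suppose that, within distance $2D$ of $X$, each $\nabla^2R_i$ is bounded by $L>0$ and is $M$-Lipschitz. Take $A_0=(8L/\gamma)I$ and let $k\ge1$. With (4.2),*
$$F(x_k)-F_*\le K\,\frac{LD^2+(LD^2\log m+MD^3)\log(k+1)}{k^2}. \tag{4.4}$$
*With (4.3),*
$$F(x_k)-F_*\le K\Big[\frac{\sqrt m\,LD^2}{k^{3/2}}+\frac{MD^3\log(k+1)}{k^2}\Big]. \tag{4.5}$$

*Proof.* Both smoothings dominate the maximum and are nondecreasing in $\mu_k$. Their gradients lie in the unit simplex. Hence A1–A4 hold with $\beta=8L/\gamma$.

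Adding a constant to every $r_i$ adds the same constant to $h_0(r)$. For the preliminary step this gives
$$F_0(x_0)\le\ell(d)+\tfrac\beta2\|d\|^2\le\ell(x_*-x_{-1})+\tfrac\beta2D^2\le F_*+\epsilon_0+\tfrac\beta2D^2 .$$
The vectors $w$ in the definition of $\delta_j$ satisfy $0\le w_i\le LD^2/(2\theta_j^2)$.

For (4.2), we have $\epsilon_j\le\mu_j\log m$ and $w_i\le\mu_j$. Put $\lambda=\nabla h_j(r)$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$h_j(r-w)-h_j(r)=\mu_j\log\sum_i\lambda_ie^{-w_i/\mu_j}\le\mu_j\sum_i\lambda_i\big(e^{-w_i/\mu_j}-1\big)\le-\tfrac12\lambda^Tw .$$
Thus $\delta_j=0$, and $E_j\le(LD^2\log m+MD^3)/\theta_j$. Theorem 3.1 gives (4.4).

For (4.3), we have $\epsilon_j\le\mu_j/2$. The gradient of $h_j$ is $(1/\mu_j)$-Lipschitz, so $\delta_j\le mL^2D^4/(8\mu_j\theta_j^4)$. Hence
$$E_j\le\sqrt m\,LD^2\theta_j^{-1/2}+MD^3/\theta_j,$$
and Theorem 3.1 gives (4.5). ∎

The exponent 2 in (4.4) cannot be raised in any bound that is independent of $n$. To see this we use Theorem 2.1.7 of Nesterov [2004]. For each $j\ge1$ and starting point $\bar x\in\mathbb R^{2j+1}$, it provides a convex quadratic whose Hessian has norm at most $L$. On this quadratic, every method whose displacement from $\bar x$ stays in the span of the earlier gradients has error at least
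$$\frac{3L\|\bar x-x_*\|^2}{32(j+1)^2}$$
after $j$ steps.

Take $m=1$, and let $X$ be the ball about $\bar x$ of radius $\|\bar x-x_*\|$. Our iterates then satisfy the span condition. Indeed, by induction the range of $A_k-\beta I$ lies in the span of the computed gradients. Removing the component of $d$ orthogonal to that span preserves feasibility and lowers the model, so this component is zero.

### 4.3. Constrained Optimization.

Let $f,g_1,\dots,g_p$ be convex and twice continuously differentiable, and let $X$ be as in Section 4.2. Consider a feasible problem
$$\underset{x\in X}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,p, \tag{4.6}$$
with optimal value $f_*$. Write $V(x)=\max\{0,g_1(x),\dots,g_p(x)\}$ for the infeasibility.

For a penalty constant $\rho>0$, we apply the method of Section 4.2 to the $m=p+1$ functions
$$f,\quad f+\rho g_1,\quad\dots,\quad f+\rho g_p .$$
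The vector (1.5) is then the change in the gradient of the Lagrangian. Its multiplier estimates are $\rho$ times the last $p$ components of $\lambda_+$.

**THEOREM 4.3.** *Suppose that (4.6) has a multiplier $\nu_*\ge0$, in the sense that $f+\nu_*^Tg\ge f_*$ on $X$, and that $\rho\ge2\|\nu_*\|_1$. Suppose that the $p+1$ functions above satisfy the hypotheses of Theorem 4.2, and take $A_0$ as there. Then the method with smoothing (4.2) satisfies, for $k\ge1$,*
$$\max\Big\{|f(x_k)-f_*|,\ \frac\rho2V(x_k)\Big\}\le K\,\frac{LD^2+\big(LD^2\log(p+1)+MD^3\big)\log(k+1)}{k^2}.$$
*With smoothing (4.3), the left side is bounded by the right side of (4.5).*

*Proof.* Here $F=f+\rho V$. On $X$ we have
$$f-f_*\ge-\|\nu_*\|_1V\ge-\rho V/2 .$$
Hence $F-f_*\ge\rho V/2\ge0$. Since $F=f_*$ at a solution of (4.6), it follows that $F_*=f_*$. The same inequalities, with $f\le F$, give $|f-f_*|\le F-F_*$. Now apply Theorem 4.2. ∎

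For convex quadratically constrained quadratic programs, $M=0$. Theorem 4.3 requires no strong convexity, no linear independence of the constraint gradients, no strict complementarity, and no bound on the matrices $A_k$.
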